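# Stochastic Inertial Dynamics Between Two Temperatures

Claude

*Autonomous unpublished manuscript*

**Abstract.** Inertial systems with implicit Hessian-driven damping evaluate the gradient of the objective $f$ at a look-ahead point $X+\beta V$. Suppose that the viscous damping is $\gamma$ and that the system is driven by white noise of temperature $T$. The look-ahead point then has the stationary Gibbs law $\propto e^{-f/T}$ for two values of $\beta$: for $\beta=0$, and for the value $\beta=1/\gamma$ produced by time scaling and averaging. We study all the other values, without assuming convexity. The system turns out to have two temperatures, $T$ on flat landscapes and $\gamma\beta T$ on sharp ones. Our first main result is an exact orthogonal splitting of the stationary gradient, with one component for each temperature. It implies that the law of the look-ahead point is a Gibbs measure of $f$, at any temperature, only when $f$ is an isotropic quadratic. We then prove that the Arrhenius exponent of a well of depth $H$ lies strictly between $H$ and $H/(\gamma\beta)$, and that both bounds are optimal. Finally, small noise is guaranteed to select the deeper of two wells if and only if the ratio of their depths is at least $\max(\gamma\beta,1/(\gamma\beta))$. Below this ratio, simulated annealing can fail for every cooling schedule.

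## 1 Introduction

### 1.1 Problem Statement

We are interested in the problem
$$\min_{x\in\mathbb R^d} f(x), \tag{P}$$
where $f$ need not be convex and is assumed throughout to satisfy
$$\begin{cases} f\in C^\infty(\mathbb R^d)\text{ and }\nabla f\text{ is $L$-Lipschitz continuous};\\ \langle\nabla f(x),x\rangle\ge c_1\|x\|^2-c_2\ \text{ for some }c_1,c_2>0\text{ and all }x.\end{cases}\tag{H$_0$}$$

**First-order in time systems.** With noise of temperature $T>0$, the gradient flow becomes
$$dY=-\nabla f(Y)\,dt+\sqrt{2T}\,dW. \tag{SGF}$$
Its invariant law is the Gibbs measure $\pi_T\propto e^{-f/T}$, which concentrates on $\operatorname{argmin}f$ as $T\to0$. Simulated annealing exploits this by lowering $T$ slowly [7].

**Second-order in time systems with geometric damping.** The implicit Hessian-driven damping of [1, 16] moves the evaluation of the gradient ahead of the current position. Its stochastic version, introduced by Maulen-Soto, Fadili, Attouch and Ochs [12], reads as follows for constant dampings and isotropic noise:
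$$\begin{cases}dX=V\,dt,\\ dV=-\gamma V\,dt-\nabla f(X+\beta V)\,dt+\sqrt{2\gamma T}\,dW.\end{cases}\tag{S-ISIHD}$$
We call $Y=X+\beta V$ the *look-ahead point*, and we set $c=\gamma\beta$.

### 1.2 Motivations

Two values of $\beta$ appear in [12], for different reasons. The value $\beta=0$ is used to motivate vanishing noise, because the position then has the invariant law $\pi_T$. The theorems concern the value imposed by time scaling and averaging, which is $\beta=1/\gamma$ when $\gamma$ is constant.

For any $\beta>0$, the system can be rewritten as
$$dX=\frac{Y-X}{\beta}\,dt,\qquad dY=-\beta\nabla f(Y)\,dt+\frac{1-c}{\beta}(Y-X)\,dt+\sqrt{2\beta cT}\,dW. \tag{1}$$
When $c=1$, the process $Y$ solves (SGF) up to a change of time. Hence the look-ahead point has *the same* stationary law $\pi_T$ at $\beta=0$ and at $\beta=1/\gamma$. This coincidence suggests a question.

> Is the Gibbs law preserved for other values of the geometric damping? If it is not, what temperature does the system have, and which minimizers does small noise select?

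### 1.3 Objectives and Contributions

The answers involve the function
$$\Theta(\lambda)=\frac{1+\beta^2\lambda}{1+\beta\lambda/\gamma},\qquad\lambda\ge0 .$$
It is identically $1$ when $c\in\{0,1\}$. Otherwise it is strictly monotone, from $\Theta(0)=1$ to $\Theta(+\infty)=c$. A Gaussian computation shows that on a quadratic of curvature $\lambda$, the look-ahead point has temperature $T\Theta(\lambda)$. For general objectives and $c\notin\{0,1\}$, we prove the following.

- In the stationary regime, $\nabla f(Y)$ is the sum of two orthogonal components, which act at the temperatures $T$ and $cT$ (Theorem 3.1).
- The virial and configurational temperatures of $Y$ lie strictly between $T$ and $cT$, always in the same order. They coincide only for isotropic quadratics, so no other objective has a Gibbs law (Theorem 3.2).
- Leaving a well of depth $H$ takes a time of order $e^{\mathcal A/T}$ on the logarithmic scale, where $\mathcal A$ lies strictly between $H$ and $H/c$ (Theorem 4.1). The exponent tends to $H$ when the well is widened and to $H/c$ when it is narrowed (Theorem 4.2).
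- Small noise therefore favors sharp wells if $\beta<1/\gamma$ and flat wells if $\beta>1/\gamma$. This preference can override a depth ratio exactly when that ratio is less than $\max(c,1/c)$. When it does, no cooling schedule gives convergence in probability to the global minimizer (Theorem 4.3 and Corollary 4.4).

In particular, the value given by time scaling and averaging is the only positive geometric damping for which small noise selects the global minimizer of every double well.

### 1.4 Relation to prior work

**Implicit Hessian-driven damping.** Time scaling and averaging were introduced in [2] and extended to stochastic dynamics in [12]. Other geometric dampings are treated in [13]. These works concern convex objectives, with square-integrable noise in the stochastic case. The deterministic non-convex system is studied in [14]. Energies similar to the one in Section 2.2 are common in this literature. We know of no earlier description of the stationary law or of the metastability of (S-ISIHD) for non-quadratic $f$ and $c\notin\{0,1\}$.

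**Kinetic dynamics for sampling and annealing.** Annealing is known to converge for $\beta=0$ [15] and for third-order Langevin dynamics [19]. The high-resolution dynamic of [11] has, up to scaling, the drift of (1) with $c<1$, but it uses a second Brownian motion in order to preserve the Gibbs measure. These analyses start from an explicit invariant law, which is not available here. A discrete sampler built on Nesterov's recursion is studied in [18].

**Flat minima.** For $c>1$, system (1) has the form of the fast-slow model of Entropy-SGD in [6], where a preference for flat minima appears in a homogenization limit. Our results hold for fixed dampings, and they give the exact size of the preference.

**Non-equilibrium steady states.** Several of the ideas below come from statistical physics. Landauer [10] observed that a non-uniform temperature can reverse the relative stability of two wells. Frequency-dependent temperatures are used in [21], and barriers that depend on the shape of the well are computed for colored noise in [4, 20]. The closest rigorous work is that of Rey-Bellet and Thomas [17] on oscillator chains coupled to two heat baths. They use time reversal, and they compare the quasi-potential with those of the two baths. In (S-ISIHD) there is a single bath, and the second temperature is created by the look-ahead.

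### 1.5 Organization of the paper

Section 2 contains the notation and the basic estimates. Section 3 studies the stationary law at a fixed temperature. Section 4 treats small noise. The auxiliary lemmas are proved in Appendix A.

## 2 Notation and Preliminaries

### 2.1 Notation

We write $Z=(X,V)$, and $y=x+\beta v$ for a phase point $(x,v)$. The equilibria of the noiseless system are the points $(e,0)$ with $\nabla f(e)=0$. The closed ball of radius $r$ around $(e,0)$ is $B_e(r)$. Sublevel sets are written $[f<\ell]$, and $\mathcal F$ is the unitary Fourier transform in time.

An *isotropic quadratic* is a function $\frac\lambda2\|x-x_0\|^2+\text{const}$ with $\lambda>0$. We use the relative Fisher information $\int\|\nabla\log\frac{d\nu}{d\pi_T}\|^2d\nu$ in its variational form
$$\mathrm{FI}(\nu\,|\,\pi_T)=\sup_{\psi\in C_c^\infty}\int\Big(2\Delta\psi-\frac2T\langle\nabla f,\nabla\psi\rangle-\|\nabla\psi\|^2\Big)d\nu .$$

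A *path* is a function $x\in H^2_{\rm loc}$ on an interval, identified with the phase curve $(x,\dot x)$. Its *control* and its *action* are
$$u=\ddot x+\gamma\dot x+\nabla f(x+\beta\dot x),\qquad \mathcal I(x)=\frac1{4\gamma}\int\|u\|^2dt .$$
A path is *free* if $u=0$.

### 2.2 Assumptions on volatility and damping parameters

From now on $\gamma,\beta>0$ are constants. The temperature is a *schedule*, that is, a positive non-increasing function $T(\cdot)$ on $[t_0,+\infty[$, possibly constant. A *cooling schedule* is one that tends to $0$. Initial data are deterministic, except in the stationary regime. The drift is Lipschitz continuous, so (S-ISIHD) has a unique solution. Its generator is
$$\mathcal L=\langle v,\nabla_x\rangle-\langle w,\nabla_v\rangle+\gamma T\Delta_v,\qquad w=\gamma v+\nabla f(y).$$

Define the energy and the dissipation by
$$\mathcal E=f(y)+\frac{1+c}2\|v\|^2,\qquad\mathcal D=\gamma\|v\|^2+\beta\|w\|^2 .$$
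By (H$_0$), both grow quadratically at infinity, and $\mathcal D$ vanishes only at the equilibria. Since $\nabla_v\mathcal E=v+\beta w$, a direct computation and the Cauchy–Schwarz inequality give
$$\langle v,\nabla_x\mathcal E\rangle-\langle w,\nabla_v\mathcal E\rangle=-\mathcal D,\qquad \gamma\|\nabla_v\mathcal E\|^2\le(1+c)\mathcal D. \tag{2}$$

**Lemma 2.1.** *Let $\bar T>0$, $\kappa=1/(2+2c)$ and $\Psi=e^{\kappa\mathcal E/T_0}$. There is $C>0$ such that, whenever $T(\cdot)\le T_0\le\bar T$,*
$$\mathbb E\,\Psi(Z(t))\le e^{t_0-t}\,\Psi(Z(t_0))+Ce^{C/T_0},\qquad t\ge t_0 .$$
*For a constant temperature $T=T_0$, an invariant probability measure exists. Every such measure $\mu_T$ satisfies $\int\Psi\,d\mu_T\le Ce^{C/T}$ and has a $C^\infty$ density $\rho$, which solves*
$$\langle v,\nabla_x\rho\rangle=\operatorname{div}_v(\rho w+\gamma T\nabla_v\rho). \tag{3}$$

*Proof.* The function $\Delta_v\mathcal E$ is bounded, so (2) gives $\mathcal L\Psi\le\kappa\Psi\,(C'-\mathcal D/(2T_0))$. The right-hand side is at most $-\Psi$ outside a compact set that does not depend on $T_0$. Hence $\mathcal L\Psi\le-\Psi+Ce^{C/T_0}$, and Itô's formula with localization gives the first bound.

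Existence follows by the Krylov–Bogoliubov argument. By invariance and Jensen's inequality,
$$\int\min(\Psi,n)\,d\mu_T\le\int\min\big(e^{t_0-t}\Psi+Ce^{C/T},n\big)\,d\mu_T .$$
Letting $t\to\infty$ and then $n\to\infty$ gives the second bound. Finally, the fields $\partial_{v_i}$ and their brackets with the drift span $\mathbb R^{2d}$. Thus $\mathcal L^*$ is hypoelliptic by Hörmander's theorem [9], and (3) is the equation $\mathcal L^*\rho=0$. ∎

Below, $\mu_T$ denotes any invariant probability measure.

### 2.3 Reminder of large deviation estimates

We use Schilder's theorem in the following form [8, Chapter 3, §2]. Fix $t_1,M,\delta,\eta>0$. For $\xi\in C([0,t_1];\mathbb R^d)$ with $\xi(0)=0$, let $J(\xi)=\frac1{4\gamma}\int\|\dot\xi\|^2$, and put $W_0=\sqrt{2\gamma T_0}\,W$. Then, for all small $T_0$ and all $\xi$ with $J(\xi)\le M$,
$$\mathbb P\big(\operatorname{dist}_\infty(W_0,[J\le M])\ge\delta\big)\le e^{-(M-\eta)/T_0},\qquad \mathbb P\big(\|W_0-\xi\|_\infty<\delta\big)\ge e^{-(M+\eta)/T_0}.$$

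**Proposition 2.2.** *Fix $t_1,M,\delta,\eta>0$ and $q\in\,]0,1]$. Consider a time interval of length $t_1$ on which $T(\cdot)\le T_0$, and paths with the same initial point as $Z$. For small $T_0$, the following hold uniformly in the schedule and the initial point.*

*(i) With probability at least $1-e^{-(M-\eta)/T_0}$, $Z$ stays within $\delta$ of some path of action at most $M$.*

*(ii) If $T(\cdot)\ge qT_0$, then $Z$ stays within $\delta$ of any given path of action at most $M$ with probability at least $e^{-(M/q+\eta)/T_0}$.*

*(iii) $Z$ stays within $\delta$ of the free path with probability tending to $1$ as $T_0\to0$.*

*Proof.* Write $T=\vartheta^2T_0$, where $0<\vartheta\le1$ is non-increasing. The noise is the image of $W_0$ under the map
$$\xi\mapsto\int_0^t\vartheta\,d\xi=\vartheta(t)\xi(t)-\int_0^t\xi\,d\vartheta,$$
which has norm at most $1$ on $C([0,t_1])$. By Grönwall's lemma, $Z$ is a Lipschitz function of $W_0$, with a constant independent of $\vartheta$ and of the initial point. This function maps $\xi$ with $J(\xi)<\infty$ to the path with control $\vartheta\dot\xi$. The claims follow from the two bounds above. ∎

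## 3 From one temperature to two

In this section $T$ is constant and $(X,V)$ has law $\mu_T$.

### 3.1 Orthogonal splitting of the gradient

If $Y$ had law $\pi_T$, integration by parts would give $\mathbb E\Delta\psi(Y)=\mathbb E\langle\nabla f(Y)/T,\nabla\psi(Y)\rangle$ for all test functions $\psi$. The next theorem gives the identity that holds instead.

**Theorem 3.1.** *There are square-integrable random vectors $G_1,G_2$ with*
$$\nabla f(Y)=G_1+G_2,\qquad\mathbb E\langle G_1,G_2\rangle=0,$$
*such that, for every $\psi\in C^2(\mathbb R^d)$ with bounded Hessian,*
$$\mathbb E\,\Delta\psi(Y)=\mathbb E\Big\langle\frac{G_1}{T}+\frac{G_2}{cT},\nabla\psi(Y)\Big\rangle. \tag{4}$$
*Moreover, the numbers $P_0=\mathbb E\|V\|^2$, $P_1=\mathbb E\|G_1\|^2$ and $P_2=\mathbb E\|G_2\|^2$ are positive, and*
$$P_0+\frac\beta\gamma P_1=dT,\qquad \mathbb E\langle Y,\nabla f(Y)\rangle=P_0+\beta^2P_1, \tag{5}$$
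$$\mathbb E\langle V,G_2\rangle=\mathbb E\langle V,\nabla f(Y)-\nabla f(X)\rangle=\beta P_1,\qquad P_2\le\mathbb E\|\nabla f(Y)-\nabla f(X)\|^2. \tag{6}$$

*Proof.* Set
$$S=-T\nabla_v\log\rho(X,V),\qquad G_2=\gamma(S-V),\qquad G_1=\nabla f(Y)-G_2 .$$
Lemma A.2, which expresses the stationarity of the entropy, shows that $S$ is square-integrable and that $\mathbb E\langle G_1,S\rangle=0$.

By Lemma 2.1, $\mu_T$ has moments of all orders. Integration by parts therefore gives, for every $C^1$ vector field $\xi$ with bounded derivative,
$$\mathbb E\langle S,\xi\rangle=T\,\mathbb E\operatorname{div}_v\xi. \tag{7}$$
For $\phi\in C^2(\mathbb R^{2d})$ with bounded Hessian we have $\mathbb E\mathcal L\phi=0$. By (7), this reads
$$\mathbb E\langle V,\nabla_x\phi\rangle=\mathbb E\langle G_1,\nabla_v\phi\rangle. \tag{8}$$
We apply (8) to four test functions.

(a) The choice $\phi=\|v\|^2/2$ gives $\mathbb E\langle G_1,V\rangle=0$. Together with $\mathbb E\langle G_1,S\rangle=0$, this proves that $G_1$ and $G_2$ are orthogonal.

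(b) The choice $\phi=\psi(x+\beta v)$ gives
$$\mathbb E\langle V,\nabla\psi(Y)\rangle=\beta\,\mathbb E\langle G_1,\nabla\psi(Y)\rangle .$$
Since $S=V+G_2/\gamma$, identity (7) then yields $\beta T\,\mathbb E\Delta\psi(Y)=\mathbb E\langle\beta G_1+G_2/\gamma,\nabla\psi(Y)\rangle$, which is (4). Taking $\psi=f$ in the last display and using (a), we get
$$\mathbb E\langle V,G_2\rangle=\mathbb E\langle V,\nabla f(Y)\rangle=\beta P_1 .$$
On the other hand, (7) with $\xi=v$ gives $\mathbb E\langle V,G_2\rangle=\gamma(dT-P_0)$. This proves the first identity in (5).

(c) The choice $\phi=\psi(x)$ gives $\mathbb E\langle V,\nabla\psi(X)\rangle=0$. By (7), also $\mathbb E\langle G_2,\nabla\psi(X)\rangle=0$. For $\psi=f$ we obtain the equalities in (6), and also $P_2=\mathbb E\langle G_2,\nabla f(Y)-\nabla f(X)\rangle$. The inequality in (6) follows by Cauchy–Schwarz.

(d) The choice $\phi=\langle x,v\rangle$ gives $P_0=\mathbb E\langle G_1,X\rangle$. By (c) with $\psi=\|x\|^2/2$, this equals $\mathbb E\langle\nabla f(Y),X\rangle$. Adding $\beta\,\mathbb E\langle\nabla f(Y),V\rangle=\beta^2P_1$ proves the second identity in (5).

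Finally, $P_0>0$ because $\mu_T$ has a density. Then $P_1>0$ by (d), and $P_2>0$ by (6). ∎

### 3.2 Rigidity of the Gibbs law

Two classical ways of measuring the temperature of a distribution are the virial temperature and the configurational temperature (see [5] for the latter):
$$T_{\rm vir}=\frac1d\,\mathbb E\langle Y,\nabla f(Y)\rangle,\qquad T_{\rm conf}=\frac{\mathbb E\|\nabla f(Y)\|^2}{\mathbb E\,\Delta f(Y)} .$$
If $Y$ has law $\pi_{T'}$, both equal $T'$, by integration by parts. We also introduce the average curvature $\bar\lambda=\mathbb E\Delta f(Y)/d$, which is positive by (4).

**Theorem 3.2.** *Suppose that $c\ne1$.*

*(i) If $f$ is not an isotropic quadratic and $c>1$, then*
$$T<T_{\rm vir}<T\,\Theta(\bar\lambda)<T_{\rm conf}<cT .$$
*For $c<1$, the four inequalities are reversed.*

*(ii) The law of $Y$ equals $\pi_{T'}$ for some $T'>0$ if and only if $f$ is an isotropic quadratic. In that case $T'=T\Theta(\lambda)$, where $\lambda$ is the curvature of $f$.*

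*(iii) If $f$ is convex, then $T_{\rm conf}$ lies between $T$ and $T\Theta(L)$.*

*Proof.* Set
$$\lambda_1=\frac{P_1}{P_0},\qquad\lambda_2=\frac{P_2}{\beta^2P_1}.$$
By (4) with $\psi=f$, we have $T\,\mathbb E\Delta f(Y)=P_1+P_2/c$. Together with (5), this gives
$$\frac{T_{\rm vir}}T=\frac{P_0+\beta^2P_1}{P_0+\beta P_1/\gamma}=\Theta(\lambda_1),\qquad \frac{T_{\rm conf}}T=\frac{P_1+P_2}{P_1+P_2/c}=\Theta(\lambda_2),$$
and
$$\bar\lambda=\frac{P_0\lambda_1+(\beta P_1/\gamma)\lambda_2}{P_0+\beta P_1/\gamma}.$$
By (6) and Cauchy–Schwarz, $\beta^2P_1^2\le P_0P_2$, that is, $\lambda_1\le\lambda_2$. If the inequality is strict, then $0<\lambda_1<\bar\lambda<\lambda_2<\infty$, and the chain in (i) follows from the strict monotonicity of $\Theta$.

Suppose now that $\lambda_1=\lambda_2=\lambda$. Equality in Cauchy–Schwarz forces $G_2=\beta\lambda V$. With $T_1=T/(1+\beta\lambda/\gamma)$, this says that $\nabla_v\rho=-v\rho/T_1$ wherever $\rho>0$. The same relation holds at the zeros of $\rho$, where $\nabla\rho=0$. Hence $\rho=\varrho(x)e^{-\|v\|^2/(2T_1)}$ for some smooth $\varrho\ge0$, and (3) becomes
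$$\langle v,\nabla\varrho(x)\rangle=\varrho(x)\Big[\beta\Delta f(x+\beta v)-\beta\lambda d-\frac1{T_1}\big\langle v,\nabla f(x+\beta v)-\beta\lambda v\big\rangle\Big]. \tag{9}$$

Let $O=[\varrho>0]$. Taking $v=0$ shows that $\Delta f=\lambda d$ on $O$. So for $x\in O$ and small $v$, the first two terms in the bracket cancel. The terms of order one and two in $v$ then give
$$\nabla\varrho=-\varrho\nabla f/T_1\quad\text{and}\quad\nabla^2f=\lambda I\qquad\text{on }O.$$
On each component of $O$, the function $\varrho$ is thus a positive multiple of $e^{-f/T_1}$. It cannot vanish at a boundary point of that component, so $O=\mathbb R^d$. Therefore $f$ is an isotropic quadratic, which proves (i).

A Gibbs law has $T_{\rm vir}=T_{\rm conf}$, so (i) gives the "only if" part of (ii). Conversely, let $f$ be an isotropic quadratic of curvature $\lambda$. The system is linear and stable, so its invariant law is unique, and $\varrho\propto e^{-f/T_1}$ solves (9). Hence $Y$ is Gaussian, centered at the minimizer, with covariance $T_1(1/\lambda+\beta^2)I=T\Theta(\lambda)I/\lambda$.

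Finally, if $f$ is convex, then $\nabla f$ is $1/L$-cocoercive. By (6),
$$P_2\le L\,\mathbb E\langle\beta V,\nabla f(Y)-\nabla f(X)\rangle=L\beta^2P_1 .$$
Thus $\lambda_2\le L$, which proves (iii). ∎

### 3.3 Flat and sharp objectives

The splitting also bounds the distance to each of the two Gibbs measures.

**Corollary 3.3.** *The law $\nu$ of $Y$ satisfies*
$$\mathrm{FI}(\nu\,|\,\pi_T)\le\frac{(c-1)^2L^2d}{\gamma^2T},\qquad \mathrm{FI}(\nu\,|\,\pi_{cT})\le\frac{(c-1)^2d}{c\beta^2T}.$$
*Consequently, if the system is run on $f(\cdot/R)$, the law of $Y/R$ converges in relative Fisher information to $\pi_T$ as $R\to\infty$, and to $\pi_{cT}$ as $R\to0$.*

*Proof.* Put $\theta=\frac1{cT}-\frac1T$. By (4), the expression maximized in the definition of $\mathrm{FI}(\nu|\pi_T)$ equals
$$\mathbb E\big[2\theta\langle G_2,\nabla\psi(Y)\rangle-\|\nabla\psi(Y)\|^2\big]\le\theta^2P_2 .$$
In the same way, $\mathrm{FI}(\nu|\pi_{cT})\le\theta^2P_1$. By (5) and (6), $P_1\le\gamma dT/\beta$ and $P_2\le\beta^2L^2dT$, which gives the two bounds.

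For $f(\cdot/R)$, the constant $L$ becomes $L/R^2$. Passing from $Y$ to $Y/R$ multiplies the Fisher information by $R^2$. The two bounds thus become $O(R^{-2})$ and $O(R^2)$. ∎

## 4 From energy barriers to the selection of minimizers

In this section, all objectives satisfy (H$_0$) and have finitely many critical points.

### 4.1 General result

A *well* is a connected component $U$ of a set $[f<\ell]$ that contains exactly one critical point $a$ and has a critical point on its boundary. The point $a$ minimizes $f$ on $\overline U$. We call it the *bottom* of the well, and we call $H=\ell-f(a)$ the *depth*.

Let $\mathcal A(a)$ be the infimum of the action over the paths on $\mathbb R$ that tend to $(a,0)$ at $-\infty$ and to another equilibrium at $+\infty$. By Lemma A.1(i), the infimum does not change if the paths are required to be constant near $\pm\infty$. Let $\tau_r$ be the first time at which $Z$ enters $\bigcup_{e\ne a}B_e(r)$.

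**Theorem 4.1.** *Let $a$ be the bottom of a well of depth $H$.*

*(i) If $c=1$, then $\mathcal A(a)=H$. If $c\ne1$, then*
$$\min(1,1/c)\,H<\mathcal A(a)<\max(1,1/c)\,H .$$

*(ii) Let $T$ be constant, $t_0=0$ and $Z(0)=(a,0)$. For every $\eta>0$ and all sufficiently small $r>0$,*
$$\lim_{T\to0}\mathbb P\big(|T\log\tau_r-\mathcal A(a)|\le\eta\big)=1 .$$

*Proof.* **Lower bound in (i).** Along any path, $\frac d{dt}f(y)=\langle u-\ddot x-\gamma\dot x,\dot x+\beta\ddot x\rangle$. Hence
$$\dot{\mathcal E}=\langle u,\dot y\rangle-\gamma\|\dot x\|^2-\beta\|\ddot x\|^2. \tag{10}$$
Let $k=\min(\gamma,1/\beta)$ and
$$\mathcal E_0=\mathcal E-k\beta\|\dot x\|^2=f(y)+\frac{|1-c|}2\|\dot x\|^2 .$$
Since $\|\dot y\|^2=\|\dot x\|^2+\beta^2\|\ddot x\|^2+\beta\frac d{dt}\|\dot x\|^2$, identity (10) can be rewritten as
$$\frac{\|u\|^2}{4k}=\dot{\mathcal E}_0+\frac{\|u-2k\dot y\|^2}{4k}+(\gamma-k)\|\dot x\|^2+\beta(1-k\beta)\|\ddot x\|^2. \tag{11}$$
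The last three terms are non-negative.

Take an admissible path that is constant near $\pm\infty$. Its look-ahead point reaches $\partial U$, so there is a first time $t_*$ at which $\mathcal E_0=\ell$. Integrating (11) up to $t_*$ gives $\frac\gamma k\mathcal I(x)\ge H$. Thus $\mathcal A(a)\ge\min(1,1/c)H$.

Suppose that $c\ne1$ and that $\frac\gamma k\mathcal I(x_n)\to H$ along a sequence of such paths. Then the integrals up to $t_*$ of the last three terms in (11) tend to $0$. Shift time so that $\mathcal E_0$ first equals $\ell-H/2$ at time $0$. On $]-\infty,0]$ we have $y_n\in U$ and $|1-c|\,\|\dot x_n\|^2\le H$. Hence $(x_n,\dot x_n)$ is uniformly bounded there, and $\ddot x_n$ is bounded in $L^2_{\rm loc}$.

A subsequence converges, in $C^1_{\rm loc}$ and weakly in $H^2_{\rm loc}$, to a bounded path $x$ on $]-\infty,0]$. This path satisfies $u=2k\dot y$. It also satisfies $\dot x=0$ if $c>1$, and $\ddot x=0$ if $c<1$. Being bounded, it is constant in both cases, and so $u=0$. It is therefore a critical point in $\overline U$ at the level $\ell-H/2$. No such point exists, so the lower bound is strict.

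**Upper bound in (i).** We first construct a free path that descends into the well. Let $s\in\partial U$ be critical, and take $s_n\in U$ with $s_n\to s$. Along the free path issued from $(s_n,0)$ we have $f(y)\le\mathcal E\le f(s_n)<\ell$. So $y$ stays in $U$, and the path converges to $(a,0)$ by Lemma A.1(iii).

Shift time so that $\mathcal E=\ell-H/2$ at time $0$. The initial times tend to $-\infty$, because $(s,0)$ is an equilibrium. A subsequence thus converges to a bounded free path $x$ on $\mathbb R$, with $y\in\overline U$ and $\mathcal E(0)=\ell-H/2$. Since $\mathcal E$ is non-increasing, this path goes from a critical point $s'\in\partial U$ to $a$. By (10), $\dot y\in L^2(\mathbb R)$.

Next we use averaging. Every bounded curve $y$ with $\dot y\in L^2(\mathbb R)$ is the look-ahead point of a unique bounded path, namely
$$x(t)=\frac1\beta\int_0^\infty e^{-t'/\beta}\,y(t-t')\,dt'. \tag{12}$$
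For this path, $\ddot x+\gamma\dot x=\mathcal K\dot y$, where $\mathcal K$ is the Fourier multiplier with symbol
$$m(\omega)=\frac{\gamma+i\omega}{1+i\beta\omega},\qquad\operatorname{Re}m(\omega)=\frac{\gamma}{\Theta(\omega^2)} .$$
Our free path satisfies $\nabla f(y)=-\mathcal K\dot y$. By Plancherel's theorem,
$$H=-\int\langle\nabla f(y),\dot y\rangle\,dt=\int\frac{\gamma}{\Theta(\omega^2)}\|\mathcal F\dot y\|^2d\omega. \tag{13}$$

Now reverse the look-ahead curve: let $\tilde x$ be the average (12) of $t\mapsto y(-t)$. This path goes from $(a,0)$ to $(s',0)$. Its control satisfies
$$\tilde u(-t)=-\mathcal K^*\dot y(t)+\nabla f(y(t))=-(\mathcal K+\mathcal K^*)\dot y(t).$$
Consequently,
$$\mathcal A(a)\le\mathcal I(\tilde x)=\int\frac1{\Theta(\omega^2)}\cdot\frac\gamma{\Theta(\omega^2)}\|\mathcal F\dot y\|^2d\omega .$$
We have $1/\Theta(\omega^2)\le\max(1,1/c)$, with strict inequality when $c\neq1$ and $\omega\ne0$. Comparing with (13) completes the proof of (i).

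**Proof of (ii).** We may assume that $\eta<\mathcal A(a)$. The lower bound on $\tau_r$ is Lemma A.3 with $M=\mathcal A(a)-\eta/2$.

For the upper bound, let $O$ be the interior of $\bigcup_{e\ne a}B_e(r)$. From any point, the free path converges to an equilibrium. If this equilibrium is $(a,0)$, we join it by Lemma A.1(i) and then follow a nearly optimal path. So $O$ can be reached from every point with action at most $\mathcal A(a)+\eta/2$. Lemma A.4, with $q=1$ and $M=\mathcal A(a)+\eta$, concludes the proof. ∎

Both bounds are approached by dilating any given well, whatever the objective is outside it.

**Theorem 4.2.** *Let $U$ be a well of $f$ with bottom $a$ and depth $H$. For each $R>0$, let $f_R$ be an objective that coincides with $f(\cdot/R)$ on $R\overline U$. Let $\mathcal A_R$ be the exponent of its well $RU$. Then*
$$\lim_{R\to\infty}\mathcal A_R=H,\qquad\lim_{R\to0}\mathcal A_R=H/c .$$

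*Proof.* **Upper bounds.** Apply the compactness argument of the previous proof to the gradient flow of $f$, and reverse time. This gives a solution of $\dot\zeta=\nabla f(\zeta)$ in $\overline U$ that goes from $a$ to a critical point of $\partial U$. It satisfies $\int\|\dot\zeta\|^2=H$.

For $k>0$, let $y(t)=R\,\zeta(t/(kR^2))$, so that $\nabla f_R(y)=k\dot y$. The path (12) has control $(\mathcal K+k)\dot y$. Therefore
$$\mathcal A_R\le\frac1{4\gamma k}\int\Big|m\Big(\frac\omega{kR^2}\Big)+k\Big|^2\|\mathcal F\dot\zeta\|^2d\omega .$$
The symbol $m$ is bounded, with $m(0)=\gamma$ and $m(\pm\infty)=1/\beta$. By dominated convergence, the right-hand side tends to $H$ if $k=\gamma$ and $R\to\infty$. It tends to $H/c$ if $k=1/\beta$ and $R\to0$.

For the lower bounds, fix a small $\eta>0$ and take any admissible path that is constant near $\pm\infty$. The conditions on $R$ below do not depend on the path.

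**Lower bound as $R\to\infty$.** The quantity $E=f_R(x)+\frac12\|\dot x\|^2$ must reach $\ell-\eta$. Until it first does, $x/R$ lies in the compact subset $U\cap[f\le\ell-\eta]$ of $U$, and $\|\dot x\|\le\sqrt{2H}$. For large $R$, the segment $[x,y]$ is therefore contained in $RU$, and
$$\|\nabla f_R(y)-\nabla f_R(x)\|\le\beta LR^{-2}\|\dot x\|\le\eta\gamma\|\dot x\| .$$
It follows that
$$\dot E\le\langle u,\dot x\rangle-(1-\eta)\gamma\|\dot x\|^2\le\frac{\|u\|^2}{4\gamma(1-\eta)} .$$
Hence $\mathcal I(x)\ge(1-\eta)(H-\eta)$.

**Lower bound as $R\to0$.** Write $p=\nabla f_R(y)$, so that $\dot y=(1-c)\dot x+\beta(u-p)$. Until $y$ first leaves $RU$, formula (12) gives $\beta\|\dot x\|=\|y-x\|\le R\operatorname{diam}U$.

Before that time, there is an interval on which $f_R(y)$ goes from $f(a)+\eta$ to $\ell-\eta$ while staying between these levels. On this interval $\|p\|\ge\delta/R$, where $\delta>0$ depends only on $f$, $U$ and $\eta$. For small $R$ we thus have $\|(1-c)\dot x\|\le\eta\beta\|p\|$, and
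$$\frac d{dt}f_R(y)\le\beta\langle u,p\rangle-(1-\eta)\beta\|p\|^2\le\frac{\beta\|u\|^2}{4(1-\eta)} .$$
Hence $\mathcal I(x)\ge(1-\eta)(H-2\eta)/c$. Letting $\eta\to0$ completes the proof. ∎

### 4.2 Double wells and simulated annealing

We call $f$ a *double well* if it has exactly three critical points $a,b,s$, and $[f<f(s)]$ consists of two wells, with bottoms $a$ and $b$. The next theorem shows that small noise selects the well with the larger exponent.

**Theorem 4.3.** *Let $f$ be a double well with $\mathcal A(a)<\mathcal A(b)$.*

*(i) As $T\to0$, $\mu_T$ converges weakly to the Dirac mass at $(b,0)$.*

*(ii) If $T(t)=M/\log t$ with $M>\mathcal A(a)$ and $t_0>1$, then $X(t)\to b$ in probability, for all initial data.*

*(iii) For every cooling schedule, all initial data and every $\delta>0$,*
$$\limsup_{t\to\infty}\mathbb P(\|X(t)-b\|\le\delta)>0 .$$
*In particular, $X(t)$ does not converge to $a$ in probability.*

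*Proof.* Fix $\delta>0$. For $r>0$, put $N_r=B_a(r)\cup B_s(r)$.

**Step 1: avoiding $N_r$ brings the process close to $b$.** Let $K$ be compact. By Lemma A.1(ii) and the stability of $(b,0)$, there is $t_1$ such that every free path issued from $K$ and avoiding $N_{r/2}$ on $[0,t_1]$ ends in $B_b(\delta/2)$. By Proposition 2.2(iii),
$$\mathbb P\big(Z(t-t_1)\in K,\ Z\text{ avoids }N_r\text{ on }[t-t_1,t],\ Z(t)\notin B_b(\delta)\big)\to0 \tag{14}$$
as $T(t-t_1)\to0$.

**Step 2: long intervals of nearly constant temperature.** Let $\mathcal A(a)<qM'\le M'<\mathcal A(b)$. Consider an interval of length $e^{M'/T_0}$ on which $qT_0\le T\le T_0$. We claim that $Z$ ends this interval in $B_b(\delta)$ with probability tending to $1$ as $T_0\to0$, uniformly over starting points in a compact set.

The free path issued from $(s',0)$ converges to $(b,0)$ whenever $s'$ lies in the well of $b$. Such points $s'$ exist arbitrarily close to $s$. So $(b,0)$ can be reached from $(s,0)$ with arbitrarily small action. By Lemma A.1, it can then be reached from every point with action at most $\mathcal A(a)+\eta$, for any $\eta>0$.

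Choose $M^-<M'<M^+<\mathcal A(b)$ with $qM^->\mathcal A(a)$, and take $r$ small. By Lemma A.4, the process enters $B_b(r)$ within a time $e^{M^-/T_0}$, with probability tending to $1$. By Lemma A.3 applied to $b$ and $M^+$, it then avoids $N_r$ until the end of the interval, except with probability at most
$$C(1+e^{M'/T_0})e^{-M^+/T_0}\to0 .$$
By Lemma 2.1, there is a compact set $K$ that contains $Z$ at any given time with probability tending to $1$. The claim now follows from (14).

**Step 3: proof of (i) and (ii).** By Lemma 2.1, some compact set has $\mu_T$-measure tending to $1$. Applying Step 2 to the stationary process gives (i).

For any schedule, Lemma 2.1 also shows that the laws of $Z(t)$, $t\ge t_0$, are tight. For (ii), choose $M'<M$ and $q<1$ as in Step 2, and let $T_0=T(t/2)$. For large $t$ we have $e^{M'/T_0}=(t/2)^{M'/M}<t/2$ and $T(t)\ge qT_0$. So Step 2 applies on $[t-e^{M'/T_0},t]$.

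**Step 4: proof of (iii).** Fix $\mathcal A(a)<qM'<M'<M<\mathcal A(b)$.

Suppose first that $\int^\infty e^{-M/T(t)}dt=\infty$. The sets $J_n=\{t:q^{n+1}<T(t)\le q^n\}$ are bounded intervals, and $\sum_n|J_n|e^{-M/q^n}=\infty$. Hence $|J_n|>e^{M'/q^n}$ for infinitely many $n$. Step 2 with $T_0=q^n$ shows that the upper limit in (iii) equals $1$.

Suppose now that the integral is finite. By Lemma A.3, there are $r>0$ and $t'>t_0$ such that a process lying in $B_b(r)$ at time $t'$ avoids $N_r$ at all later times with probability at least $1/2$. Moreover, $\mathbb P(Z(t')\in B_b(r))>0$. Indeed, a cubic path joins the initial point to $(b,0)$ at time $t'$, the solution depends continuously on $W$, and the Wiener measure has full support.

Thus $Z$ avoids $N_r$ after time $t'$ with some probability $p_*>0$. By tightness and (14), $\liminf_{t\to\infty}\mathbb P(Z(t)\in B_b(\delta))\ge p_*$. ∎

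When $\mathcal A(a)<\mathcal A(b)$, we say that the dynamic *selects* $b$. We can now decide exactly when the depths alone determine the selected minimizer.

**Corollary 4.4.** *Let $H_1>H_2>0$ and $d\ge1$. The dynamic selects the global minimizer of every double well on $\mathbb R^d$ with depths $H_1$ and $H_2$ if and only if*
$$H_1\ge\max\Big(\gamma\beta,\frac1{\gamma\beta}\Big)H_2. \tag{15}$$
*If (15) fails, there is a double well with these depths on which the dynamic selects the non-global minimizer.*

*Proof.* Assume (15). If $c=1$, the exponents equal the depths. If $c\ne1$, Theorem 4.1 shows that the exponent of the deeper well exceeds $\min(1,1/c)H_1$. By (15), this number is at least $\max(1,1/c)H_2$, which exceeds the exponent of the other well.

Assume now that (15) fails. Take a double well $\varphi$ on $\mathbb R$ with $s=0$, with its well of depth $H_1$ on the left and its well of depth $H_2$ on the right. Choose it so that all its derivatives vanish at $0$. Then
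$$f_R(x)=\begin{cases}\varphi(x/R),&x\le0,\\ \varphi(Rx),&x\ge0\end{cases}$$
satisfies (H$_0$) and is a double well with the same depths.

By Theorem 4.2, the pair of exponents tends to $(H_1,H_2/c)$ as $R\to\infty$, and to $(H_1/c,H_2)$ as $R\to0$. If $c<1$, then $H_1<H_2/c$, and the shallower well is selected for large $R$. If $c>1$, then $H_1/c<H_2$, and it is selected for small $R$.

For $d>1$, add $\frac12(x_2^2+\dots+x_d^2)$. The action is then a sum over the coordinates, so neither the depths nor the exponents change. ∎

**Remark 4.5.** The factor in (15) tends to infinity as $\beta\to0$, although $\beta=0$ gives the Gibbs law. Thus, for any prescribed depth ratio, a small enough look-ahead can select the shallower well, provided that this well is sufficiently sharp.

## 5 Conclusion

With a single source of white noise, implicit Hessian-driven damping creates a second temperature $\gamma\beta T$, which takes over where the objective is sharp. The tuning obtained by time scaling and averaging is the one that makes the two temperatures equal. For every other positive $\beta$, the look-ahead point has a Gibbs law only for isotropic quadratics, every Arrhenius exponent differs from the depth of its well, and annealing can fail.

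Our analysis is restricted to constant dampings and isotropic noise in finite dimension. Two questions remain open. The first is whether the rigidity of Theorem 3.2 also holds for the position $X$. The second is which minimizers are selected when the viscous damping vanishes asymptotically.

## A Auxiliary results

### A.1 Deterministic results

**Lemma A.1.** *Suppose that $f$ has finitely many critical points.*

*(i) Any two points of $B_e(r)$ are joined in unit time by a path of action at most $Cr^2$, where $C$ does not depend on $r$.*

*(ii) For every compact set $K$, $M\ge0$ and $r>0$, there is $t_1$ such that every path on $[0,t_1]$ issued from $K$ with action at most $M$ meets some ball $B_e(r)$.*

*(iii) Every free path converges to an equilibrium as $t\to+\infty$. A bounded free path on $\mathbb R$ also does so as $t\to-\infty$. The bottom of a well gives a stable equilibrium.*

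*Proof.* (i) Use the cubic polynomial with the prescribed positions and velocities. Then $x-e$, $\dot x$, $\ddot x$ and $\nabla f(y)$ are all $O(r)$.

(ii) By (2) and Young's inequality,
$$\dot{\mathcal E}=-\mathcal D+\langle\nabla_v\mathcal E,u\rangle\le-\frac{\mathcal D}2+\frac{1+c}{2\gamma}\|u\|^2 .$$
Hence $\frac12\int_0^{t_1}\mathcal D\le\max_K\mathcal E-\min f+2(1+c)M$. Outside the balls, $\mathcal D$ is bounded below by a positive constant, which proves the claim.

(iii) Along a free path, $\dot{\mathcal E}=-\mathcal D$, and $\mathcal E$ is coercive. By LaSalle's principle, the limit sets in question are connected subsets of the finite set of equilibria. The bottom of a well gives a strict local minimum of $\mathcal E$, and is therefore stable. ∎

### A.2 On stochastic processes

The first lemma is a degenerate version of a classical estimate for invariant densities [3].

**Lemma A.2.** *In the setting of Theorem 3.1, $S$ is square-integrable and $\mathbb E\langle G_1,S\rangle=0$.*

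*Proof.* Note that $G_1=w-\gamma S$. Let $g\in C_c(]0,\infty[)$ with $0\le g\le1$. Define $\Phi$ by $\Phi''(z)=g(z)/z$ and $\Phi(0)=\Phi'(0)=0$. Then $\Phi'$ is bounded and $0\le\Phi(z)\le C_gz$.

Let $\chi_n=\chi(\cdot/n)$, where $\chi\in C_c^\infty(\mathbb R^{2d};[0,1])$ equals $1$ near the origin. Multiply (3) by $\chi_n\Phi'(\rho)$ and integrate by parts. This gives
$$\frac1T\int\chi_n\,g(\rho)\,\langle S,w-\gamma S\rangle\,\rho=\int\Big[\rho\,\Phi'(\rho)\langle w,\nabla_v\chi_n\rangle-\Phi(\rho)\langle v,\nabla_x\chi_n\rangle-\gamma T\,\Phi(\rho)\Delta_v\chi_n\Big].$$
For fixed $g$, the right-hand side is $O(1/n)$.

Since $\langle S,w-\gamma S\rangle\le\frac1{2\gamma}\|w\|^2-\frac\gamma2\|S\|^2$, Fatou's lemma gives $\gamma^2\int g(\rho)\|S\|^2\rho\le\int\|w\|^2\rho$. Letting $g\uparrow1$ shows that $S$ is square-integrable. We may now let $n\to\infty$ and then $g\uparrow1$ in the displayed identity, by dominated convergence. ∎

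The last two lemmas adapt the exit-time arguments of Freidlin and Wentzell [8] to degenerate noise with a varying temperature. They are stated under the assumptions of Section 4.

**Lemma A.3.** *Let $a$ be the bottom of a well and let $0<M<\mathcal A(a)$. For every sufficiently small $r$, there are $C,T_*>0$ with the following property. If $Z$ starts from $B_a(r)$ at a time $t'$ with $T(t')\le T_*$, then*
$$\mathbb P(\tau_r\le t'')\le C\Big(e^{-M/T(t')}+\int_{t'}^{t''}e^{-M/T(t)}dt\Big)\qquad\text{for all }t''\ge t'.$$

*Proof.* Fix $M'\in\,]M,\mathcal A(a)[$. For small $r$, the balls $B_e(2r)$ are disjoint. Moreover, by Lemma A.1(i), no path of action at most $M'$ joins $B_a(2r)$ to another of these balls. By Lemma A.1(ii), there is $t_1$ such that every path of action at most $M'$ issued from $B_a(2r)$ meets $B_a(r/2)$ within time $t_1$.

An *excursion* begins when $Z$, coming from $B_a(r)$, reaches $\partial B_a(2r)$. It ends when $Z$ next enters one of the balls $B_e(r)$. Apply the strong Markov property and Proposition 2.2(i), with action level $M'$, $\eta=M'-M$ and $\delta=r/2$. For $T_*$ small, an excursion that begins at time $t$ fails to end in $B_a(r)$ with conditional probability at most $e^{-M/T(t)}$.

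The drift is bounded on $B_a(2r)$. So there is $t_2>0$ such that, for $T_*$ small, the passage from $B_a(r)$ to $\partial B_a(2r)$ lasts more than $t_2$ with probability at least $1/2$. The expected number of excursions that begin in a given interval of length $t_2$ is therefore at most $2$. Since $T$ is non-increasing,
$$\mathbb P(\tau_r\le t'')\le2\sum_{j\ge0,\ t'+jt_2\le t''}e^{-M/T(t'+jt_2)}\le2e^{-M/T(t')}+\frac2{t_2}\int_{t'}^{t''}e^{-M/T(t)}dt. \qquad∎$$

**Lemma A.4.** *Let $O\subset\mathbb R^{2d}$ be open, $q\in\,]0,1]$ and $0\le M_0<qM$. Suppose that $O$ can be reached from every point by a path of action at most $M_0$. Consider an interval of length $e^{M/T_0}$ on which $qT_0\le T\le T_0$. Then $Z$ visits $O$ during this interval with probability tending to $1$ as $T_0\to0$, uniformly in the schedule and over starting points in a compact set.*

*Proof.* By Lemma 2.1 and Markov's inequality, there is a compact sublevel set $K$ of $\mathcal E$ such that $\mathbb P(Z(t)\notin K)\le e^{-2M/T_0}$ throughout the interval, for small $T_0$.

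For a fixed control, a path depends continuously on its initial point. Any path can also be prolonged with zero control. By compactness of $K$, there are thus $t_1,\delta>0$ with the following property: from each point of $K$, some path on $[0,t_1]$ of action at most $M_0$ passes through a point at distance more than $\delta$ from the complement of $O$.

Fix $M_1\in\,]M_0/q,M[$. By Proposition 2.2(ii), a process started in $K$ visits $O$ within time $t_1$ with probability at least $e^{-M_1/T_0}$. Apply the Markov property on $n=\lfloor e^{M/T_0}/t_1\rfloor$ consecutive intervals of length $t_1$. The probability of never visiting $O$ is at most
$$(1-e^{-M_1/T_0})^n+ne^{-2M/T_0},$$
which tends to $0$. ∎

## References

[1] C. D. Alecsa, S. C. László, T. Pinţa. An extension of the second order dynamical system that models Nesterov's convex gradient method. *Appl. Math. Optim.* 84, 2021.

[2] H. Attouch, R. I. Boţ, D.-K. Nguyen. Fast convex optimization via time scale and averaging of the steepest descent. arXiv:2208.08260.

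[3] V. I. Bogachev, M. Röckner. Regularity of invariant measures on finite and infinite dimensional spaces and applications. *J. Funct. Anal.* 133, 1995.

[4] A. J. Bray, A. J. McKane. Instanton calculation of the escape rate for activation over a potential barrier driven by colored noise. *Phys. Rev. Lett.* 62, 1989.

[5] B. D. Butler, G. Ayton, O. G. Jepps, D. J. Evans. Configurational temperature: verification of Monte Carlo simulations. *J. Chem. Phys.* 109, 1998.

[6] P. Chaudhari, A. Oberman, S. Osher, S. Soatto, G. Carlier. Deep relaxation: partial differential equations for optimizing deep neural networks. *Res. Math. Sci.* 5, 2018.

[7] T.-S. Chiang, C.-R. Hwang, S.-J. Sheu. Diffusion for global optimization in $\mathbb R^n$. *SIAM J. Control Optim.* 25, 1987.

[8] M. I. Freidlin, A. D. Wentzell. *Random Perturbations of Dynamical Systems*. Third edition, Springer, 2012.

[9] L. Hörmander. Hypoelliptic second order differential equations. *Acta Math.* 119, 1967.

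[10] R. Landauer. Inadequacy of entropy and entropy derivatives in characterizing the steady state. *Phys. Rev. A* 12, 1975.

[11] R. Li, H. Zha, M. Tao. Hessian-free high-resolution Nesterov acceleration for sampling. *ICML*, 2022.

[12] R. Maulen-Soto, J. Fadili, H. Attouch, P. Ochs. Stochastic inertial dynamics via time scaling and averaging. arXiv:2403.16775.

[13] R. Maulen-Soto, J. Fadili, H. Attouch, P. Ochs. An SDE perspective on stochastic inertial gradient dynamics with time-dependent viscosity and geometric damping. arXiv:2407.04562.

[14] R. Maulen-Soto, J. Fadili, P. Ochs. Inertial methods with viscous and Hessian driven damping for non-convex optimization. arXiv:2407.12518.

[15] P. Monmarché. Hypocoercivity in metastable settings and kinetic simulated annealing. *Probab. Theory Related Fields* 172, 2018.

[16] M. Muehlebach, M. I. Jordan. A dynamical systems perspective on Nesterov acceleration. *ICML*, 2019.

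[17] L. Rey-Bellet, L. E. Thomas. Asymptotic behavior of thermal nonequilibrium steady states for a driven chain of anharmonic oscillators. *Comm. Math. Phys.* 215, 2000.

[18] A. Sharma. Stochastic counterpart of Nesterov's method for sampling and provable non-acceleration of samplers with heavy-ball structure. arXiv:2611.26575.

[19] Y. Wang, L. Zhu. Global convergence of third-order Langevin dynamics for non-convex optimization via simulated annealing. arXiv:2609.28611.

[20] E. Woillez, Y. Kafri, V. Lecomte. Nonlocal stationary probability distributions and escape rates for an active Ornstein–Uhlenbeck particle. *J. Stat. Mech.*, 2020.

[21] F. Zamponi, F. Bonetto, L. F. Cugliandolo, J. Kurchan. A fluctuation theorem for non-equilibrium relaxational systems driven by external forces. *J. Stat. Mech.*, 2005.
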